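\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\hat{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}
\title{Linearized Voltage Models of Meshed Grids:
Worst-case hardness of topology estimation \& localization of multiple line changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under linearized AC power flow with uncorrelated Gaussian injections, nodal voltages reveal the topology of any grid that is known to have no triangles. This article shows that no algorithm can do the same for all grids. Two five-bus grids with different lines can have the same voltage distribution. More generally, the solutions of any Boolean formula can be made to index, up to scale, all the grids that share one voltage covariance. This yields a class of $N$-bus grids, of bounded degree and with parameters from fixed finite lists, whose topology is determined by $O(\log N)$ samples but cannot be computed in polynomial time from the exact covariance unless $\mathrm{NP}=\mathrm{RP}$. The result is a worst-case one, with impedances and injection statistics unknown. Change detection escapes this barrier. For every graph and all parameter values, linear programs recover the connected clusters formed by any number of simultaneously switched lines. Here the grid must stay connected, injection statistics must not change, no bus may both gain and lose a line, and the ends of the switched lines and their neighbors must be metered.
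\end{abstract}

\section{Introduction}
Operators of distribution grids often lack reliable records of which lines are energized and what their impedances are. Voltage phasors are easier to obtain, and they fluctuate continually with the loads. Two questions follow. Can the topology be computed from these fluctuations? If some lines fail or are switched, can the change be located?

Deka, Talukdar, Chertkov and Salapaka \cite{deka} studied both questions for meshed grids under a linearized power flow. Their sign rule reads the topology off the inverse voltage covariance when the grid has no triangles. Their change test locates one switched line in any grid. They showed by simulation that their learning algorithms err on a grid with triangles, which leaves open whether a better algorithm would succeed. They also named multiple failures and missing measurements as future work. This article shows that triangles are an obstacle for every estimator, and that they are no obstacle to locating clusters of failed lines.

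\subsection{Prior Work}
Sign rules originate with Bolognani et al.\ \cite{bolognani}, who treat radial grids with a common $r/x$ ratio. Work after \cite{deka} includes meshed grids with unexcited buses \cite{under}; the tutorial \cite{tutorial} surveys the area. For a real Laplacian with known injection covariance, a matrix square root recovers any graph, and efficient estimators exist \cite{rayas}. We know of no published impossibility or hardness result for the fully metered, noiseless model of \cite{deka}. Recovering a graph from its square is NP-hard \cite{motwani}, but that concerns only the zero pattern of the inverse covariance. It is hard already for triangle-free graphs \cite{farzad}, where the numerical entries make grid estimation easy.

Multiple outages can be found by sparse regression or linear programming when the pre-event network is known \cite{zhu,huang}. For unknown networks, the estimator of \cite{diff} uses a real Laplacian and known injection covariances. The test of \cite{liao} treats buses without a line between them as conditionally independent, which fails in general when they have a common neighbor.

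\subsection{Contribution}
All results concern the linear model of Section~\ref{sec:model}.

The main result, Theorem~\ref{thm:universal}, turns any system of Boolean constraints into a voltage covariance. The grids with that covariance correspond, up to scale, exactly to the solutions of the system, and chosen variables appear as line statuses. The competing grids may have any topology, any passive inductive lines and any uncorrelated injections.

Theorem~\ref{thm:hard} deduces that topology estimation is intractable, unless $\mathrm{NP}=\mathrm{RP}$, even when the answer is unique and logarithmically many samples determine it. It remains so when only two candidate topologies are offered. The hard grids have one feeder and degree at most $12$. They are specially designed, and we do not claim that typical grids are hard.

Theorem~\ref{thm:change} locates any number of simultaneous line changes in an unknown grid, up to the connected clusters that they form. It needs no condition on cycles and no genericity, only the conditions on the event and the meters in Assumption~2. Individual lines inside a cluster cannot always be identified.

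Three tools are borrowed. Lemma~\ref{lem:equiv}(b) is the uniqueness argument for the strong uncorrelating transform \cite{eriksson}. The sample bound uses sparse regression in the manner of \cite{misra}. The relaxation of cuts to semimetrics is standard in combinatorial optimization \cite{llr}.

Section~\ref{sec:equiv} describes equivalent grids and gives the five-bus example. Section~\ref{sec:limits} treats topology estimation, and Section~\ref{sec:change} treats change detection. Longer proofs are in the Appendix.

\section{Power Grid and Power Flow}\label{sec:model}
A grid is a connected graph on a reference bus $0$ and buses $1,\dots,N$. It has \emph{one feeder} if bus $0$ has degree one. Line $(ij)$ has the non-zero weight
\[
y_{ij}=g_{ij}+\ii\beta_{ij}=1/(r_{ij}-\ii x_{ij}),\qquad g_{ij},\beta_{ij}\ge 0,
\]
where $\ii^2=-1$. Let $Y=H_g+\ii H_\beta$ be the Laplacian with these weights, with the row and column of bus $0$ deleted. We write $\bar{A}$, $A^T$ and $A^\dagger$ for the conjugate, transpose and conjugate transpose of $A$.

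\textbf{Linear Coupled Power Flow (LC-PF) model:} Let $v,\theta$ be the deviations of voltage magnitudes and phases from the reference, and let $p,q$ be the active and reactive injections. In complex form the model of \cite{deka} is
\begin{equation}\label{eq:pf}
s=Yx,\qquad s=p+\ii q,\qquad x=v-\ii\theta .
\end{equation}
Put $\omega=1+\ii$. A weight $y$ has $g,\beta\ge0$ exactly when $y/\omega$ lies in
\[
\mathcal S=\{w\in\mathbb C:\ |\im w|\le \re w\}.
\]
This convex cone is \emph{pointed}: a sum of its elements is zero only if every term is zero. The matrix $\re(Y/\omega)$ is the reduced Laplacian of a connected graph with positive weights, so $Y$ is invertible.

\textbf{Assumption 1:} The pairs $(p_k,q_k)$ are zero-mean Gaussian, have positive definite covariances, and are independent across buses.

Thus $D=\mathbb E[ss^\dagger]$ and $C=\mathbb E[ss^T]$ are diagonal. The number $\kappa_k=|C_{kk}|/D_{kk}\in[0,1)$ is the \emph{circularity coefficient} of bus $k$. We call $(Y,D,C)$ a \emph{model}.

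\section{Grids with the Same Voltage Distribution}\label{sec:equiv}
The voltage distribution is specified by the covariance $\Sigma_{(v,\theta)}$, or equivalently by
\begin{equation}\label{eq:moments}
\mathbb E[xx^\dagger]=Y^{-1}D(Y^{-1})^\dagger,\quad
\mathbb E[xx^T]=Y^{-1}C(Y^{-1})^T .
\end{equation}
These are unchanged by a \emph{scaling} $(\lambda Y,|\lambda|^2D,\lambda^2C)$ with $\lambda\in\mathbb C\setminus\{0\}$. A model is \emph{identifiable} if every model with the same voltage covariance is a scaling of it.

\begin{lemma}\label{lem:equiv}
Let $Y,Y'$ be any invertible matrices and let $P=Y'Y^{-1}$. Let $C,C'$ be diagonal and let $D'$ be positive diagonal.

(a) The triples $(Y,I,C)$ and $(Y',D',C')$ have the same moments \eqref{eq:moments} if and only if $PP^\dagger=D'$ and $PCP^T=C'$.

(b) In that case $P_{kl}\ne0$ implies $\kappa'_k=\kappa_l$.
\end{lemma}
\begin{proof}
Part (a) is a rearrangement of \eqref{eq:moments}. For (b), the matrix $V=D'^{-1/2}P$ is unitary and $VCV^T=D'^{-1}C'$. Multiplying this equation by its conjugate gives $V\diag(\kappa_l^2)V^\dagger=\diag(\kappa_k'^2)$. Hence $V_{kl}\kappa_l^2=\kappa_k'^2V_{kl}$.
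\end{proof}

In particular, if $D=I$ and $C=0$, the voltages do not change when $Y$ is multiplied on the left by a unitary matrix. The product can be another grid.

\begin{theorem}\label{thm:five}
There are two five-bus grids with one feeder and different topologies that have the same voltage distribution when $D=I$ and $C=0$ in both.
\end{theorem}
\begin{proof}
In both grids join bus $4$ to buses $0,1,2,3$ with weight $b=41+3\ii$. The remaining weights are
\begin{align*}
\text{grid A:}\quad & y_{12}=y_{23}=14+2\ii, && \text{no line }(13),\\
\text{grid B:}\quad & y_{12}=y_{23}=2+22\ii, && y_{13}=2+2\ii .
\end{align*}
The two Laplacians preserve the space of vectors that are constant on $\{1,2,3\}$, and they agree on it. Its orthogonal complement is spanned by $(1,0,-1,0)$ and $(1,-2,1,0)$. These are eigenvectors of both, with eigenvalues $b+y_{12}+2y_{13}$ and $b+3y_{12}$. Now
\begin{align*}
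|55+5\ii|^2&=3050=|47+29\ii|^2,\\
|83+9\ii|^2&=6970=|47+69\ii|^2 .
\end{align*}
So $Y_BY_A^{-1}$ is unitary, and Lemma~\ref{lem:equiv}(a) applies.
\end{proof}

Remark: Knowledge of the injection statistics does not separate these grids. The square-root formula in Lemma~2 of the arXiv version of \cite{deka} therefore does not hold as stated. Its proof selects the positive definite square root, whereas the real $2N\times2N$ matrix of \eqref{eq:pf} is indefinite.

\section{Limits of Topology Estimation}\label{sec:limits}
We now couple many such rotations so that they carry out a computation.

A \emph{Boolean system} is a non-empty list of items in variables $\xi_1,\dots,\xi_n\in\{0,1\}$, each variable occurring in some item. There are three kinds of item:
\begin{itemize}
\item a \emph{sum} requires $\xi_i+\xi_j=\xi_k$ over the integers;
\item a \emph{pin} requires $\xi_i=1$;
\item a \emph{display} names a variable $\xi_i$ and requires nothing.
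\end{itemize}

\begin{theorem}\label{thm:universal}
There are a finite list of line weights, all with $g,\beta>0$, and a finite list of nodal injection covariances with the following property. From any Boolean system with $M$ items one can compute in polynomial time a rational positive definite matrix $\Sigma$ of order $2N$, where $N=13M+1$, such that:
\begin{enumerate}
\item Each solution $\xi$ gives a model $\mathcal M(\xi)$ with voltage covariance $\Sigma$. It has one feeder, degree at most $12$, and parameters from the two lists.
\item Each display of a variable $\xi_i$ has two lines that are present in $\mathcal M(\xi)$ exactly when $\xi_i=1$. The rest of the topology does not depend on $\xi$.
\item Every model with voltage covariance $\Sigma$ is a scaling of $\mathcal M(\xi)$ for exactly one solution $\xi$.
\end{enumerate}
\end{theorem}

Statement 3 places no restriction on the degree, the feeders or the parameter values of the competing model. We give the construction here and prove the theorem in Appendix~\ref{app:universal}.

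\subsection{Construction}\label{sec:construction}
Fix the constants
\begin{align*}
\mu_*&=\frac{399+40\ii}{401}, & \ell&=|2+\mu_*|,\\
\alpha_*&=\frac{2+\mu_*}{\ell}, & \zeta&=-\frac{2+\mu_*}{1+2\mu_*}.
\end{align*}
The numbers $\mu_*,\alpha_*,\zeta$ have modulus one, and
\begin{equation}\label{eq:constants}
0<|\alpha_*-1|<|\mu_*-1|<\tfrac1{10},\quad
\ell=\sqrt{\tfrac{3601}{401}}<2.998 .
\end{equation}

\textbf{Blocks:} Each item receives a block of four buses. It also receives three blocks of three buses each, called its \emph{copies}, which are declared adjacent to the item's block. For a sum these are copies of $\xi_i,\xi_j,\xi_k$, in that order. For a pin or display all three are copies of $\xi_i$. One more block is a single bus $f$, which will be the only neighbor of the reference.

Arrange $f$ and all copies in a ring in which the copies of each variable are consecutive, and declare consecutive blocks adjacent. The graph of blocks is connected, and each block has two or three neighbors. Let $m_a$ be the number of buses in the blocks adjacent to block $a$, plus one if $a=f$. Thus $m_a$ is $7$ for $f$, $9$ for an item, and $8$ or $10$ for a copy.

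\textbf{Modes:} The modes of a copy are the vectors
\[
u_1=(1,0,-1),\qquad u_2=(1,-2,1).
\]
The modes of an item are
\begin{gather*}
\chi_1=(1,-1,1,-1),\qquad \chi_2=(1,1,-1,-1),\\
\chi_3=(1,-1,-1,1).
\end{gather*}
Extended by zeros, the modes and the block indicators $\one_a$ form an orthogonal basis of $\mathbb C^N$. Write $\Pi_u=uu^T/u^Tu$. Set $\sigma_u=2$ for the modes of copies and sums. For pins and displays set
\[
(\sigma_{\chi_1},\sigma_{\chi_2},\sigma_{\chi_3})=(t/2,\ 3/2,\ 2),
\]
with $t=3$ for a display and $t=2.998$ for a pin.

\textbf{Links:} A link pairs two modes in adjacent blocks.
\begin{itemize}
\item Consecutive copies of one variable have their modes $u_1$ linked.
\item In a sum, $\chi_r$ is linked to $u_1$ of the $r$-th copy.
\item In a pin or display, $\chi_1$ is linked to $u_1$ of the first copy, while $\chi_2$ and $\chi_3$ are linked to $u_2$ of the second and third copies respectively.
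\end{itemize}
Two blocks share at most one link. Define a real symmetric matrix $W$ by
\begin{align}
W_{aa}&=m_a\Big(\Pi_{\one_a}+\sum_{u\text{ mode of }a}\sigma_u\Pi_u\Big),\label{eq:Waa}\\
W_{ab}&=-\one_a\one_b^T-\tfrac14\,u\,u'^T\quad(a,b\text{ adjacent}).\label{eq:Wab}
\end{align}
The last term is included only if mode $u$ of $a$ is linked to mode $u'$ of $b$. All other blocks of $W$ are zero.

\textbf{Injections:} Give pins and displays the value $\kappa_a=0$. Any two of them are at distance at least three in the graph of blocks. Each block has at most nine others within distance two. We can therefore greedily give the remaining blocks values $\kappa_a\in\{\frac1{20},\dots,\frac{10}{20}\}$ so that
\begin{equation}\label{eq:color}
a\ne b,\ \kappa_a=\kappa_b\ \Longrightarrow\ \operatorname{dist}(a,b)\ge3 .
\end{equation}
Let the diagonal matrix $C$ equal $\kappa_a\diag(1,\zeta,1)$ on a copy, $\kappa_a\diag(\chi_3)$ on an item, and $\kappa_f$ on $f$.

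Define $\Sigma$ through \eqref{eq:moments} from the triple $(\omega W,I,C)$. This requires no knowledge of a solution. The triple need not itself be a model, since $W$ has negative line weights in each pin.

\textbf{The model of a solution:} Put $(\alpha_i,\mu_i)=(1,1)$ if $\xi_i=0$, and $(\alpha_i,\mu_i)=(\alpha_*,\mu_*)$ if $\xi_i=1$. Let $U(\xi)$ be the matrix that fixes every $\one_a$, multiplies the modes $u_1,u_2$ of each copy of $\xi_i$ by $\alpha_i,\mu_i$, and multiplies each mode of an item by the same factor as the mode linked to it. Then
\[
\mathcal M(\xi)=\big(\omega\,U(\xi)W,\ I,\ U(\xi)\,C\,U(\xi)^T\big).
\]

The next lemma explains the design. The requirement that injections be uncorrelated makes each copy take discrete values and makes each sum block add. The proof is in Appendix~\ref{app:gadgets}.

\begin{lemma}\label{lem:gadgets}
(a) On a copy, let $U=\Pi_{\one}+\alpha\Pi_{u_1}+\mu\Pi_{u_2}$. Then $U\diag(1,\zeta,1)U^T$ is diagonal if and only if $(\alpha,\mu)$ is $(\pm1,1)$ or $(\pm\alpha_*,\mu_*)$.

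(b) On an item, let $U=\Pi_{\one}+\sum_r\eta_r\Pi_{\chi_r}$. Then $U\diag(\chi_3)U^T$ is diagonal if and only if $\eta_1\eta_2=\eta_3$.
\end{lemma}

\subsection{Statistical and Computational Complexity}
Let $\mathcal F$ be the class of identifiable models with one feeder, degree at most $12$, rational voltage covariance, and parameters from the lists of Theorem~\ref{thm:universal}.

\begin{theorem}\label{thm:hard}
\leavevmode
\begin{enumerate}
\item Some estimator recovers the topology of every model in $\mathcal F$ from $O(\log N)$ independent voltage samples, with probability at least $1-1/N$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm recovers the topology of every model in $\mathcal F$ with probability $2/3$ from its exact voltage covariance. This holds even if it is given two graphs, one of which is correct.
\item Statement 2 also holds for algorithms that receive polynomially many samples in place of the covariance. It does so even if each model is first replaced by an arbitrary model with the same topology whose parameters differ from it by at most $2^{-N}$.
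\end{enumerate}
\end{theorem}
\begin{proof}
Statements 1 and 3 are proved in Appendix~\ref{app:samples}. For statement 2 we use the theorem of Valiant and Vazirani \cite{vv} in the following form. If a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Write a formula with NOT and AND gates, and introduce a pinned variable $o$. Encode $z=\neg\xi$ by $\xi+z=o$. Encode $z=\xi\wedge\xi'$, using new variables $h_1,h_2,h_3$, by
\[
z+h_1=\xi,\qquad z+h_2=\xi',\qquad \xi+h_2=h_3 .
\]
These equations force $\xi+\xi'-1\le z\le\min(\xi,\xi')$, so $z=\xi\wedge\xi'$, and they then have exactly one solution. Finally pin the output. Solutions of the system correspond one-to-one to satisfying assignments.

Suppose that there is exactly one, and add a single display, of the input $\xi_i$. By Theorem~\ref{thm:universal}, the resulting $\Sigma$ is the covariance of a model in $\mathcal F$. Its topology is one of two known graphs and reveals $\xi_i$. Running the supposed algorithm for each $i$, with repetitions and majority votes, finds the assignment.
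\end{proof}

The buses of a block share one circularity coefficient, which is a non-generic coincidence. Statement 3 shows that, for algorithms that work from samples, excluding a set of parameters of measure zero does not remove the hardness.

\begin{corollary}\label{cor:more}
(a) For every $N=13M+1$, some voltage distribution is shared by $2^M$ different topologies with one feeder and degree at most $12$.

(b) It is NP-hard to decide whether a rational matrix is the voltage covariance of any model.

(c) Given a model with parameters from the two lists, it is coNP-hard to decide whether its voltage covariance determines its topology.
\end{corollary}
\begin{proof}
For (a), display $M$ unconstrained variables. For (b), use the system of a formula, as above. For (c), take a formula $\varphi$ and a new variable $z$. Encode $\neg z\vee\varphi$, display only $z$, and present the model of any solution with $z=0$. Another topology has the same covariance exactly when $\varphi$ is satisfiable.
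\end{proof}

\section{Detection of Multiple Line Changes}\label{sec:change}
By the previous section, one cannot in general locate a change by learning the grid before and after it. We show how to locate it directly.

Consider an event that opens a set $F^-$ of lines and closes a set $F^+$, not both empty. Let $T^-$ and $T^+$ be the non-reference ends of these lines, and call the buses of $T=T^-\cup T^+$ \emph{terminals}. The \emph{clusters} of the event are the connected components of $F^-$ and of $F^+$, regarded as sets of buses. In this section the following replaces Assumption~1.

\textbf{Assumption 2:}
\begin{enumerate}
\item The grid is connected before and after the event, and $T^-\cap T^+=\emptyset$.
\item The injection covariance is positive definite and does not change. The injection at each terminal is uncorrelated with those at all other buses.
\item Every terminal is metered, as is every non-reference bus adjacent to a terminal before or after the event.
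\end{enumerate}
For pure failures $T^+$ is empty, so the disjointness is automatic. Injections at non-terminal buses may be arbitrarily correlated, and buses not named in item 3 may be unmetered.

Let $J$ and $J'$ be the inverse covariances of the metered voltages before and after the event. Following \cite{deka}, we add their magnitude and phase blocks:
\[
Q=(J_{vv}+J_{\theta\theta})-(J'_{vv}+J'_{\theta\theta}).
\]
Let $a_k$ be the trace of the inverse covariance of $(p_k,q_k)$. Let $\gamma>0$ be the least value of $a_k|y_{kj}|^2$ over terminals $k$ and switched lines $(kj)$.

The test of \cite{deka} uses the diagonal of $Q$. With several changes the diagonal finds the terminals, but does not say which belong together. For that we evaluate $Q$ on semimetrics. A \emph{semimetric} is a symmetric non-negative array $\rho$ with zero diagonal that obeys the triangle inequality. For $\rho$ on $T^-\cup\{0\}$, define
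\begin{equation}\label{eq:L}
L(\rho)=\tfrac12\sum_{i,j\in T^-}Q_{ij}\,(\rho_{i0}+\rho_{j0}-\rho_{ij}).
\end{equation}

\begin{lemma}\label{lem:metric}
Under Assumption 2:

(a) $Q_{ii}\ge\gamma$ on $T^-$, $Q_{ii}\le-\gamma$ on $T^+$, and $Q_{ii}=0$ at all other metered buses.

(b) Every semimetric satisfies $L(\rho)\ge\gamma\sum_{(ij)\in F^-}\rho_{ij}$. If $\rho$ vanishes on $F^-$, then $L(\rho)=0$.
\end{lemma}
\begin{proof}
Let $\phi_k$ be the quadratic form on $\mathbb C=\mathbb R^2$ given by the inverse covariance of $(p_k,q_k)$. Before the event, the inverse covariance of all voltages has the quadratic form
\[
\Phi(x)=\sum_{k\in T}\phi_k\big((Yx)_k\big)+\psi\big((Yx)_{T^c}\big),
\]
where $\psi$ comes from the remaining injections. After the event, $Y$ is replaced by $Y'$, giving $\Phi'$. The rows of $Y$ and $Y'$ outside $T$ agree, so $\psi$ cancels in $\Phi-\Phi'$. What remains depends only on metered voltages. The forms of $J$ and $J'$ are obtained by minimizing $\Phi$ and $\Phi'$ over the unmetered voltages. Their difference is therefore $\Phi-\Phi'$.

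For a real vector $u$, add the values of this difference at $x=u$ and $x=-\ii u$. Since $\phi_k(z)+\phi_k(-\ii z)=a_k|z|^2$,
\[
u^TQu=\sum_{k\in T}a_k\big(|(Yu)_k|^2-|(Y'u)_k|^2\big).
\]
Put $u_0=0$. If $u$ vanishes on $T^+$, then $(Yu)_k=(Y'u)_k$ for $k\in T^+$. Expanding the other terms gives
\begin{equation}\label{eq:Q}
u^TQu=\sum_{(k,j,l)}c_{kjl}\,(u_k-u_j)(u_k-u_l),
\end{equation}
where
\[
c_{kjl}=a_k(g_{kj}g_{kl}+\beta_{kj}\beta_{kl})\ge0 .
\]
The sum runs over $k\in T^-$ and ordered pairs $j,l$ of its pre-event neighbors, possibly equal, such that at least one of $(kj),(kl)$ is opened. Note that $c_{kjj}\ge\gamma$.

Take $u=e_i$. If $i\notin T$, every term of \eqref{eq:Q} vanishes. If $i\in T^-$, all terms are non-negative and one is at least $\gamma$. Exchanging the two time periods handles $T^+$. This proves (a).

For (b), extend $\rho$ to all buses by identifying each bus outside $T^-$ with bus $0$. We claim that
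\begin{equation}\label{eq:triangle}
L(\rho)=\tfrac12\sum_{(k,j,l)}c_{kjl}\,(\rho_{kj}+\rho_{kl}-\rho_{jl}).
\end{equation}
Both sides are linear in $\rho$. By \eqref{eq:Q}, they agree when $\rho_{ij}=(u_i-u_j)^2$ with $u$ supported on $T^-$. Such arrays span all symmetric arrays on $T^-\cup\{0\}$ with zero diagonal, which proves the claim.

For a semimetric, every term of \eqref{eq:triangle} is non-negative, and the terms with $j=l$ give the lower bound. If $\rho_{kj}=0$, then $\rho_{kl}=\rho_{jl}$ and the term vanishes. The same holds if $\rho_{kl}=0$.
\end{proof}

Thus the semimetrics with $L(\rho)=0$ are exactly those that collapse each opened cluster to a point. Algorithm~\ref{alg:change} searches for them.

\begin{algorithm}
\caption{Change Detection: Metric Rule}\label{alg:change}
\textbf{Input:} Estimate $\hat Q$ of $Q$, threshold $\tau\ge0$\\
\textbf{Output:} Opened and closed clusters
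\begin{algorithmic}[1]
\State Set $T^-=\{i:\hat Q_{ii}>\tau\}$ and form $\hat L$ from $\hat Q$ by \eqref{eq:L}.
\ForAll{distinct $i,j\in T^-\cup\{0\}$}
\State Minimize $\hat L(\rho)$ over semimetrics $\rho\le1$ with $\rho_{ij}=1$.
\State Put $i,j$ in one opened cluster if the minimum exceeds $\tau$.
\EndFor
\State Repeat with $-\hat Q$ to obtain the closed clusters.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:change}
Consider any grid and any event that satisfy Assumption 2. Suppose that the entries of $\hat Q-Q$ are at most $\epsilon$ in magnitude and that
\[
|T|^2\epsilon\le\tau<\gamma-|T|^2\epsilon .
\]
For exact data one may take $\tau=0$.
\begin{enumerate}
\item Algorithm~\ref{alg:change} outputs exactly the opened and closed clusters. In particular, it finds all switched lines if no two of them share a bus.
\item Suppose that an opened cluster avoids bus $0$ and contains no cycle of the pre-event grid. Its opened lines are then exactly its pairs $i\neq j$ with $\hat Q_{ij}<-\tau$. The same holds for closed clusters, with the post-event grid and $-\hat Q$.
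\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:metric}(a), step 1 finds $T^-$. For a feasible $\rho$, the coefficient of each $Q_{ij}$ in \eqref{eq:L} lies in $[0,1]$. Hence $|\hat L(\rho)-L(\rho)|\le|T|^2\epsilon$.

If a path of opened lines joins $i$ to $j$, then $\rho$ sums to at least $\rho_{ij}=1$ along it. So $L(\rho)\ge\gamma$, and the minimum exceeds $\tau$. Otherwise, let $\rho$ be $1$ on pairs with exactly one end in the component of $i$ in $(T^-\cup\{0\},F^-)$, and $0$ on other pairs. This $\rho$ is feasible and has $L(\rho)=0$, so the minimum is at most $\tau$.

In statement 2 the cluster induces a tree, all of whose lines are opened. Read off the coefficient of $u_iu_j$ in \eqref{eq:Q}, for $i,j$ in the cluster. A negative contribution requires $(ij)$ to be a line. A positive one requires a common neighbor inside the cluster. In a tree these cannot both occur. So $Q_{ij}\le-\gamma$ for lines, and $Q_{ij}\ge0$ for other pairs.

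The claims for closed clusters follow by exchanging the two time periods.
\end{proof}

\textbf{Computational Complexity:} After one pass over the diagonal of $\hat Q$, the algorithm solves $O(|T|^2)$ linear programs. Each has $O(|T|^2)$ variables and $O(|T|^3)$ constraints, whatever the size of the grid. Finite samples and meter noise enter only through $\epsilon$.

\textbf{Limits of Resolution:} In Theorem~\ref{thm:five}, open lines $(12),(23)$ of grid A, or open lines $(12),(23),(13)$ of grid B. The two events have the same voltage distribution beforehand and lead to the same grid. No method can therefore always resolve a cluster into its individual lines.

\section{Conclusion}
In the LC-PF model, topology estimation and change detection differ fundamentally. Once triangles are allowed, the grids that share a voltage covariance can encode the solutions of any Boolean formula. The topology may be undetermined, and finding it is hard in the worst case even when it is determined. Under Assumption~2, clusters of switched lines can nevertheless be found in polynomial time on every grid.

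The hard instances are non-planar and use both unequal $r/x$ ratios and unknown injection statistics. We have not settled the complexity for planar grids, for a common $r/x$ ratio, or for known injection statistics. Locating switched lines whose ends are unmetered is another natural next step.

\appendix
\subsection{Proof of Lemma \ref{lem:gadgets}}\label{app:gadgets}
(a) The symmetric matrix $U\diag(1,\zeta,1)U^T$ commutes with the exchange of the first and third buses. If it is diagonal, it has the form $\diag(c,c',c)$. Two symmetric matrices that commute with this exchange are equal exactly when their bilinear forms agree on $(u_1,u_1)$, $(\one,\one)$, $(\one,u_2)$ and $(u_2,u_2)$. The conditions are thus
\begin{align*}
c&=\alpha^2, & 2c+c'&=2+\zeta,\\
c-c'&=\mu(1-\zeta), & c+2c'&=\mu^2(1+2\zeta).
\end{align*}
Since $c+2c'=(2c+c')-(c-c')$, the last three are solvable exactly when
\[
(\mu-1)\big((1+2\zeta)\mu+2+\zeta\big)=0 .
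\]
By the definition of $\zeta$, the roots are $1$ and $\mu_*$. Also $3c=2+\mu+\zeta(1-\mu)$. For $\mu=1$ this gives $c=1$. For $\mu=\mu_*$ it gives
\[
c=\frac{(2+\mu_*)\mu_*}{1+2\mu_*}=\frac{2+\mu_*}{2+\bar\mu_*}=\alpha_*^2 .
\]
The condition $c=\alpha^2$ completes the proof.

(b) Put $A=\frac14(\one\chi_3^T+\chi_3\one^T)$ and $B=\frac14(\chi_1\chi_2^T+\chi_2\chi_1^T)$. Then $\diag(\chi_3)=A+B$, so
\begin{align*}
U\diag(\chi_3)U^T&=\eta_3A+\eta_1\eta_2B\\
&=\eta_1\eta_2\diag(\chi_3)+(\eta_3-\eta_1\eta_2)A .
\end{align*}
The claim follows because $A_{14}=\frac12\neq0$.

\subsection{Proof of Theorem \ref{thm:universal}}\label{app:universal}
Write $n_a$ for the number of buses in block $a$.

\textbf{The matrix $\Sigma$.} By \eqref{eq:Waa} and \eqref{eq:Wab}, $W\one=e_f$. Moreover, $W$ preserves the span of the block indicators, and it maps each mode to a combination of that mode and the modes linked to it. On a vector $\sum_a h_a\one_a$ with real $h_a$, its quadratic form is
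\[
h_f^2+\sum_{\{a,b\}\text{ adjacent}}n_an_b(h_a-h_b)^2,
\]
which is positive definite. In the basis of normalized modes, its diagonal entries $m_a\sigma_u$ exceed $13$. Each row has at most three other non-zero entries, each of magnitude at most $\sqrt6/2$. Hence $W$ is positive definite. All entries of $W$ and $C$ have rational real and imaginary parts, and $|C_{kk}|\le\frac12$. So $\Sigma$ is rational, positive definite and computable in polynomial time.

\textbf{Statements 1 and 2.} Let $\xi$ be a solution and $U=U(\xi)$. This matrix is block diagonal, symmetric and unitary. Linked modes have equal factors, so $U$ commutes with $W$. Thus $UW$ is symmetric and $UW\one=e_f$. It is therefore a reduced Laplacian whose only line to the reference is $(0f)$, of weight $1$.

We check that its other weights $-(UW)_{kl}$ lie in $\mathcal S$. We use the fact that a number within $0.7c$ of some $c>0$ is in the interior of $\mathcal S$. By \eqref{eq:constants}, every factor of $U$ is within $0.1$ of $1$. Below, $(\alpha,\mu)$ is the pair of the variable concerned.

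\emph{Between adjacent blocks}, each weight is within $\frac12$ of $1$, because the entries of $uu'^T$ in \eqref{eq:Wab} are at most $2$ in magnitude.

\emph{In a copy}, the weights are $m_a/3$ times $2\mu-1$ (twice) and $3\alpha-\mu-1$. These numbers are within $0.4$ of $1$.

\emph{In an item} whose modes have factors $\eta_1,\eta_2,\eta_3$, the two pairs of buses on which $\chi_r$ is constant have weight
\[
w_r=\tfrac94\Big(\sum_{r'\ne r}\sigma_{\chi_{r'}}\eta_{r'}-\sigma_{\chi_r}\eta_r-1\Big).
\]
For a sum, the bracket is within $0.6$ of $1$. For a pin or display, $(\eta_1,\eta_2,\eta_3)=(\alpha,\mu,\mu)$, so
\begin{gather*}
w_1=\tfrac98(7\mu-t\alpha-2),\qquad w_2=\tfrac98(t\alpha+\mu-2),\\
w_3=\tfrac98(t\alpha-\mu-2).
\end{gather*}
The first bracket is within $1$ of $5-t\ge2$, and the second is within $0.4$ of $t-1>1.9$. Since $2+\mu_*=\ell\alpha_*$,
\begin{equation}\label{eq:w3}
w_3=\begin{cases}\frac98(t-3)&\text{if }\xi_i=0,\\[2pt]
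\frac98(t-\ell)\,\alpha_*&\text{if }\xi_i=1.\end{cases}
\end{equation}
If $\xi_i=1$, this is in the interior of $\mathcal S$, because $t>\ell$. If $\xi_i=0$, the item is a display, so $t=3$ and $w_3=0$.

Thus any two buses in the same block or in adjacent blocks are joined by a line with $g,\beta>0$, except for two pairs in each display of a variable equal to $0$. The grid is connected. Degrees are at most $2+10$ in a copy, $3+9$ in an item, and $7$ at $f$.

By Lemma~\ref{lem:gadgets}, $UCU^T$ is diagonal on copies and sums. It is zero on pins and displays. Its entries have magnitude at most $\frac12$, since $U$ is unitary. So $\mathcal M(\xi)$ is a model, and it has covariance $\Sigma$ by Lemma~\ref{lem:equiv}(a). Its weights and injection covariances take finitely many values that do not depend on the system. These values form the two lists.

\textbf{Statement 3.} Let $(Y',D',C')$ be any model with covariance $\Sigma$. Put $W'=Y'/\omega$ and $P=W'W^{-1}$. The matrix $W'$ is symmetric, and its off-diagonal entries lie in $-\mathcal S$.

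\emph{Step 1: $P$ is block diagonal.} Let $h^T$ be row $k$ of $P$, so that $z=Wh$ is row $k$ of $W'$. Suppose that the restriction $h_a$ is non-zero for some block $a$ that does not contain $k$. By Lemma~\ref{lem:equiv}(b) and \eqref{eq:color}, $h$ vanishes on all other blocks within distance two of $a$. Since $a$ has at least two neighbors, one of them, $b$, does not contain $k$. Then
\[
z_a=W_{aa}h_a,\qquad z_b=W_{ba}h_a,
\]
and all entries of these vectors lie in $-\mathcal S$. With $\pi=\one_a^Th_a$, their sums are $m_a\pi$ and $-n_b\pi$. Both lie in the pointed cone $-\mathcal S$, so $\pi=0$. The entries of $z_a$ then sum to zero, so they all vanish. This contradicts the invertibility of $W_{aa}$.

Write $P_a$ for the diagonal blocks of $P$. The symmetry of $W'=PW$ now reads
\begin{equation}\label{eq:sym}
P_aW_{ab}=W_{ab}P_b^T\qquad\text{for all }a,b .
\end{equation}

\emph{Step 2: $P$ is a multiple of a unitary matrix.} Let $\lambda=P_f$, a non-zero scalar. Suppose that $P_b^T\one_b=\lambda\one_b$ and that $a$ is adjacent to $b$. Applying \eqref{eq:sym} to $\one_b$ gives $P_a\one_a=\lambda\one_a$. Applying \eqref{eq:sym} with $b=a$ to $\one_a$ then gives
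\[
W_{aa}P_a^T\one_a=m_aP_a\one_a=\lambda W_{aa}\one_a,
\]
so $P_a^T\one_a=\lambda\one_a$. Starting from $f$, both identities spread to every block. Hence
\[
D'\one=PP^\dagger\one=|\lambda|^2\one .
\]
As $D'$ is diagonal, $D'=|\lambda|^2I$. So $U=P/\lambda$ is unitary and fixes every $\one_a$.

\emph{Step 3: every mode is an eigenvector of $U$.} For a link between mode $u$ of $a$ and mode $u'$ of $b$, equation \eqref{eq:sym} reduces to
\[
(U_au)\,u'^T=u\,(U_bu')^T .
\]
So $u$ and $u'$ are eigenvectors with a common eigenvalue. All modes of an item are linked, and so is at least one mode of each copy. The other mode of a copy spans the orthogonal complement of two eigenvectors of the unitary matrix $U_a$. It is therefore an eigenvector too.

\emph{Step 4: the eigenvalues encode an assignment.} The matrix $UCU^T=C'/\lambda^2$ is diagonal, and $\kappa_a>0$ on copies. By Lemma~\ref{lem:gadgets}(a), the eigenvalues $(\alpha,\mu)$ on a copy are $(\pm1,1)$ or $(\pm\alpha_*,\mu_*)$.

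For real $u$, the number $u^TW'u$ is a non-negative combination of the line weights of $W'$, so it lies in $\mathcal S$. Taking $u=\one_a$ and $u=u_1$ shows that $\lambda$ and $\lambda\alpha$ lie in $\mathcal S$. Hence $\re\alpha\ge0$, which excludes the minus signs. The ring links give all copies of a variable the same $\alpha$, and $\alpha_*\neq1$. The remaining links fix the eigenvalues on the items. Thus $U=U(\xi)$ for a unique assignment $\xi$.

\emph{Step 5: the assignment is a solution.} On a sum, $\kappa_a>0$ and Lemma~\ref{lem:gadgets}(b) gives $\alpha_*^{\xi_i+\xi_j-\xi_k}=1$. The exponent lies in $\{-1,0,1,2\}$, so it is zero by \eqref{eq:constants}. If a pinned variable were $0$, then $w_3<0$ by \eqref{eq:w3}, while $w_2>0$. The weights $\lambda w_2$ and $\lambda w_3$ of $W'$ could not both lie in $\mathcal S$.

So $\xi$ is a solution, and $(Y',D',C')$ is the scaling of $\mathcal M(\xi)$ by $\lambda$. It determines $\lambda=P_f$ and $U$, and hence $\xi$.

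\subsection{Proof of Statements 1 and 3 of Theorem \ref{thm:hard}}\label{app:samples}
\textbf{Statement 1.} Let $X=(v,\theta)$ and $J=\Sigma_{(v,\theta)}^{-1}$. By \eqref{eq:pf} and Assumption~1, $J$ couples only buses at most two hops apart. Each row therefore has at most $2(1+12^2)=290$ non-zero entries. These come from a finite set that does not depend on $N$. In particular $\|J\|=O(1)$.

Fix a coordinate $i$. Call $h\in\mathbb R^{2N}$ a candidate if $h_i=1$ and $h$ has at most $290$ non-zero entries, each a ratio of two numbers from that finite set. There are $N^{O(1)}$ candidates, and $h^0=Je_i/J_{ii}$ is one of them. The variable $(h^0)^TX$ has variance $1/J_{ii}$ and is uncorrelated with every $X_j$, $j\neq i$. So every other candidate satisfies
\[
\Var(h^TX)\ge\frac1{J_{ii}}+\frac{\|h-h^0\|^2}{\|J\|}\ge\frac{1+c}{J_{ii}}
\]
for an absolute constant $c>0$.

With $n$ samples, the empirical second moment of $h^TX$ is its variance times a $\chi^2_n/n$ variable. Fix a small constant $\delta>0$. By the chi-square tail bound and a union bound, $n=O(\log N)$ samples make all these factors lie within $\delta$ of $1$, for all $i$ and all candidates, with probability at least $1-1/N$. The candidate with the least empirical moment is then $h^0$, and rounding the reciprocal of that moment to the finite set gives $J_{ii}$. This recovers $J$ exactly. An exhaustive search over the models with parameters from the lists finds one with this $J$. By identifiability it has the true topology.

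\textbf{Statement 3.} In a model of $\mathcal F$ the conductances are bounded below by a constant, so $\|Y^{-1}\|=O(N^2)$. The nodal injection covariances have eigenvalues in $[\frac14,\frac34]$. Let $\tilde\Sigma$ be the voltage covariance after a perturbation of size $2^{-N}$. These bounds give
\[
\|\Sigma^{-1/2}\tilde\Sigma\,\Sigma^{-1/2}-I\|\le N^{O(1)}2^{-N}.
\]
The Kullback--Leibler divergence between the two Gaussians is thus exponentially small. By Pinsker's inequality, so is the total variation distance between polynomially many samples from them.

An algorithm that succeeds with probability $2/3$ on the perturbed model therefore succeeds with probability at least $0.6$ on samples from $\mathcal N(0,\Sigma)$, for large $N$. As $\Sigma$ is rational, the reduction can generate such samples in polynomial time, to the polynomially many bits that the algorithm reads and with negligible statistical error. The proof of statement 2 then applies.

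\end{document}
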